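# Bimodule reduction of conditional quantum dynamics, with near-optimality for reversible measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time quantum filter can be reduced exactly, and remain a quantum model, by projecting it onto the algebra generated by its observable subspace. We show that it suffices to close this subspace to a bimodule over a suitable subalgebra. If the bimodule has dimension $b$, there is an exact quantum model, initialized by a quantum channel, on a Hilbert space of dimension at most $b$. For perfect, reversible measurements with a faithful stationary state, every model initialized by a channel needs an operator algebra of dimension at least $b$. In this class the construction uses at most twice the least possible number of qubits, both bounds are attained, and finding the least algebra dimension is NP-hard. For a measured Ising chain of $N$ spins we obtain Hilbert dimension below $4N^2$, where projection methods need exponential dimension.

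## I. Introduction

A quantum filter often tracks far more information than its outputs require. If the smaller model is to run on a quantum device, its maps must be completely positive (CP) and must conserve probability. Grigoletto and Ticozzi [1] meet these constraints by closing the observable subspace to a $*$-algebra, the *output algebra*, and projecting onto it. Their method also covers unconditional, continuous-time and controlled dynamics [2]–[5]. However, the algebra can be exponentially larger than the subspace.

The minimality results in [1], [2] concern CP and trace-preserving (CPTP) projections. The optimal static compression of [6] likewise requires a channel back to the original system. The reduction problem requires no such channel, and [4] observes that reductions not based on conditional expectations may exist. For arbitrary quantum realizations, there are existence criteria and obstructions [7], [8], and dimension bounds based on the linear rank [9]. We know of no earlier result that bounds the size of an algebraic reduction in terms of the true minimum.

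We prove two main results. The first applies to every model considered in [1], and contains its main theorem as a special case. It replaces the output algebra with a bimodule of dimension $b$, and gives a model of Hilbert dimension at most $b$. The saving can be exponential, at the price of rescaling the output observables. The second result applies to perfect, reversible measurements with a faithful stationary state. There, the least algebra dimension $D_*$ of a model initialized by a channel satisfies $b\le D_*\le b^2$.

Several ideas are borrowed. Using a space of observables as a Hilbert space underlies compressed matchgate computation [10] and shadow Hamiltonian simulation [11]. Those works compress unitary dynamics, and the shadow state of [11] depends nonlinearly on the original state. Our reduced algebra is a corner of the Jones basic construction [12], and Lemma 2 is a Pimsner–Popa inequality [13]. Storing operators in off-diagonal blocks is Paulsen's technique [14]. Removing redundancy with CP idempotents follows Hamana [15].

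Section II states the problem, and Section III introduces the bimodule. Section IV contains the reduction and the lower bounds. Section V treats spin chains.

## II. Model and problem definition

All algebras are finite-dimensional unital $*$-algebras of matrices. An algebra $\mathscr D\simeq\bigoplus_i\mathbb C^{d_i\times d_i}$ has *dimension* $\sum_i d_i^2$ and *Hilbert dimension* $\sum_i d_i$.

### A. Dynamics of interest

**Definition 1** ([1]). A *conditional evolution* (CE) on $\mathscr D$ consists of finitely many CP maps $\mathcal M_k$ and Hermitian observables $O_0=\mathbb 1,O_1,\dots$. The duals $T_k:=\mathcal M_k^\dagger$ satisfy $\sum_kT_k(\mathbb 1)=\mathbb 1$. The un-normalized state and the outputs are
$$\tilde\rho(t+1)=\mathcal M_{k_t}[\tilde\rho(t)],\qquad y_j(t)=\operatorname{tr}[O_j\tilde\rho(t)].$$

For a record $w=k_0\dots k_t$, put $T_w=T_{k_0}\cdots T_{k_t}$. The empty record gives the identity map. The outputs after $w$ are $\operatorname{tr}[T_w(O_j)\rho(0)]$, and $j=0$ gives the probability of $w$.

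### B. The reduction problem

**Problem 1.** Given a CE on $\mathfrak B(\mathcal H)$, with $\mathcal H=\mathbb C^n$, find a CE $(\{\check T_k\},\{\check O_j\})$ on a small algebra and a CPTP map $\Phi$ such that the initial states $\rho$ and $\Phi(\rho)$ always give the same outputs. With $\Psi=\Phi^\dagger$, this means
$$\Psi\check T_w(\check O_j)=T_w(O_j)\qquad\text{for all }w,j.\tag{1}$$

We write $D_*$ and $n_*$ for the least dimension and the least Hilbert dimension of a solution.

*Remark 1.* In [1], $\Phi$ is only required to be linear and to return a state, although the map constructed there is CPTP. Requiring a CPTP map strengthens our existence results. It is a hypothesis of our lower bounds.

## III. Observability and the output bimodule

The orthogonal complement of the non-observable subspace is
$$\mathscr S=\operatorname{span}\{T_w(O_j)\},\qquad q=\dim\mathscr S.$$
By (1), the range of $\Psi$ contains $\mathscr S$, so $D_*\ge q$.

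The output algebra is $\mathscr A=\operatorname{alg}(\mathscr S)$. Let $\mathbb E_{\mathscr A}$ be the Hilbert–Schmidt orthogonal conditional expectation onto it. The maps $\hat T_k=\mathbb E_{\mathscr A}T_k|_{\mathscr A}$ agree with $T_k$ on $\mathscr S$, and hence solve Problem 1 on $\mathscr A$. This is the main result of [1] (Proposition 3 there).

**Definition 2.** The *measurement algebra* $\mathscr B$ is the smallest unital $*$-subalgebra of $\mathscr A$ that is invariant under every $\hat T_k$ and its Hilbert–Schmidt adjoint. The *output bimodule* is
$$\mathscr E=\operatorname{span}(\mathscr B\mathscr S\mathscr B),\qquad b=\dim\mathscr E.$$

The definition gives $b\le q(\dim\mathscr B)^2$. Our construction uses only the following properties.

**Definition 3.** For a CE on $\mathscr D$, a triple $(\mathscr B,\mathbb E,\mathscr E)$ is *admissible* if:

- $\mathbb E:\mathscr D\to\mathscr B$ is a faithful conditional expectation onto a unital subalgebra, and $\mathbb ET_k=T_k\mathbb E$ for all $k$;
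- $\mathscr E\subseteq\mathscr D$ is a $\dagger$-closed subspace with $\mathscr S\subseteq\mathscr E$ and $\mathscr B\mathscr E\mathscr B\subseteq\mathscr E$.

With $\mathbb E$ the orthogonal projection onto $\mathscr B$, Definition 2 always gives an admissible triple for the CE $\{\hat T_k\}$ on $\mathscr A$. Indeed, $\mathscr B$ and its orthogonal complement in $\mathscr A$ are both $\hat T_k$-invariant.

## IV. Quantum model reduction

### A. Completely positive maps

We use the following standard facts. See [14] for (F1)–(F3) and [16, Ch. 6] for (F4).

**(F1)** (Arveson.) A CP map from a $\dagger$-closed unital subspace of an algebra into another algebra has a CP extension to the whole first algebra.

**(F2)** (Choi–Effros.) The range of a unital CP idempotent is the image of an algebra under a unital CP bijection with CP inverse. Between two algebras, such a bijection is a $*$-isomorphism.

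**(F3)** (Kadison, Choi.) If $\Psi$ is unital CP and $X=X^\dagger$, then $\Psi(X)^2\le\Psi(X^2)$. If equality holds, then $\Psi(XY)=\Psi(X)\Psi(Y)$ for all $Y$.

**(F4)** Let $\Lambda=\sum_kV_k^\dagger\cdot V_k$ be unital, and let $\Lambda^\dagger$ fix a positive definite matrix. Then every fixed point of $\Lambda$ commutes with all $V_k$ and $V_k^\dagger$.

In (F4), the projection $P$ onto the orthogonal complement of a subspace invariant under all $V_k$ is a fixed point. Indeed $\Lambda(P)\le P$, and pairing with the positive definite matrix gives equality.

For a power-bounded linear map $L$, we write $L_\infty=\lim_t\frac1t\sum_{s=1}^tL^s$. This is an idempotent satisfying $LL_\infty=L_\infty$.

### B. Quantum reduction

Fix an admissible triple. Make $\mathscr E$ a Hilbert space with $\langle\xi,\eta\rangle=\varphi(\xi^\dagger\eta)$, where $\varphi=\operatorname{tr}\circ\,\mathbb E$. It is the orthogonal sum of the bimodules $\mathscr B$ and $\mathscr E_0=\mathscr E\cap\ker\mathbb E$.

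The adjoint of right multiplication by $\beta\in\mathscr B$ is right multiplication by $\beta^\dagger$. Hence
$$\check{\mathscr A}=\{Z\in\mathfrak B(\mathscr E):\ Z(\xi\beta)=Z(\xi)\beta\ \text{ for all }\xi\in\mathscr E,\ \beta\in\mathscr B\}$$
is a $*$-algebra. If $\mathscr B\simeq\bigoplus_i\mathbb C^{d_i\times d_i}$ and its $i$-th irreducible right module occurs $r_i$ times in $\mathscr E$, then
$$\check{\mathscr A}\simeq\bigoplus_i\mathbb C^{r_i\times r_i},\qquad\sum_ir_id_i=\dim\mathscr E.\tag{2}$$

For $X\in\mathscr E$, write $x=\mathbb E(X)$ and $X^\circ=X-x$. Define $\iota(X)\in\check{\mathscr A}$ by
$$\iota(X)(\beta+\xi)=x\beta+\mathbb E(X^\circ\xi)+X^\circ\beta+x\xi,\qquad\beta\in\mathscr B,\ \xi\in\mathscr E_0.$$
Its matrix elements are
$$\langle\beta'+\xi',\iota(X)(\beta+\xi)\rangle=\varphi\big(\beta'^\dagger x\beta+\beta'^\dagger X^\circ\xi+\xi'^\dagger X^\circ\beta+\xi'^\dagger x\xi\big).\tag{3}$$
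Thus $\iota$ is linear, unital and $\dagger$-preserving. It is injective because $\iota(X)\mathbb 1=X$. In what follows, maps act on matrices entrywise.

**Lemma 1.** Let $X$ be a Hermitian matrix with entries in $\mathscr E$, and suppose that $x=\mathbb E(X)>0$. Then $\iota(X)\ge0$ if and only if $\mathbb E(X^\circ x^{-1}X^\circ)\le x$.

*Proof.* Take columns $\beta$ over $\mathscr B$ and $\xi$ over $\mathscr E_0$. Then $\eta=\xi+x^{-1}X^\circ\beta$ is a column over $\mathscr E_0$. By (3), the quadratic form of $\iota(X)$ at $\beta+\xi$ equals
$$\varphi(\eta^\dagger x\eta)+\operatorname{tr}\big(\beta^\dagger[x-\mathbb E(X^\circ x^{-1}X^\circ)]\beta\big).$$
The columns $\beta$ and $\eta$ vary independently. The first term is nonnegative and vanishes at $\eta=0$. The second is nonnegative for all $\beta$ exactly when the bracket is positive semidefinite. ∎

**Lemma 2.** There are $f_i\in\mathscr E_0$ with $\xi=\sum_if_i\,\mathbb E(f_i^\dagger\xi)$ for all $\xi\in\mathscr E_0$. For any such family, put $\kappa=\max\{1,\|\sum_if_if_i^\dagger\|^{1/2}\}$. Then every matrix $\zeta$ over $\mathscr E_0$ satisfies $\zeta^\dagger\zeta\le\kappa^2\,\mathbb E(\zeta^\dagger\zeta)$.

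*Proof.* Take a basis $\{v_i\}$ of $\mathscr E_0$. The operator $\Theta(\xi)=\sum_iv_i\mathbb E(v_i^\dagger\xi)$ is positive definite on $\mathscr E_0$ and commutes with right multiplications. The same holds for $R=\Theta^{-1/2}$. Pairing with elements of $\mathscr B$ then shows that $\mathbb E((R\eta)^\dagger\xi)=\mathbb E(\eta^\dagger R\xi)$. For $f_i=Rv_i$ we obtain $\sum_if_i\mathbb E(f_i^\dagger\xi)=R\Theta R\xi=\xi$.

Now write $\zeta=\sum_if_i\beta_i$ with $\beta_i=\mathbb E(f_i^\dagger\zeta)$, so that $\mathbb E(\zeta^\dagger\zeta)=\sum_i\beta_i^\dagger\beta_i$. The matrix $\zeta$ is the product of the row $(f_i)$, of norm at most $\kappa$, and the column $(\beta_i)$. The inequality follows. ∎

Put $\mathscr S_1=\mathscr S+\mathscr B$ and $\Delta(X)=x+\kappa^{-1}X^\circ$. On $\iota(\mathscr S_1)$, define
$$\check T_k(\iota(X))=\iota(T_k(X)),\qquad\Psi(\iota(X))=\Delta(X).\tag{4}$$

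> **Algorithm 1: Reduction through the output bimodule.**
>
> **Input:** a CE.
>
> 1. Compute $\mathscr S$ and $\mathscr A$, and replace $T_k$ by $\hat T_k$.
> 2. Compute $\mathscr B$ and $\mathscr E$ as in Definition 2.
> 3. Compute $\check{\mathscr A}$, $\iota$ and $\kappa$.
> 4. Extend the maps (4) to CP maps on $\check{\mathscr A}$.
>
> **Output:** $\{\check T_k\}$, $\check O_j=\iota(\Delta^{-1}O_j)$, $\Phi=\Psi^\dagger$.

Steps 1–3 are linear algebra. Step 4 is a semidefinite feasibility problem for each Choi matrix, of size polynomial in $n$. The next theorem shows that it is always feasible.

**Theorem 1.** For every CE and every admissible triple, the maps (4) are CP. Any CP extensions of them, with $\check O_j=\iota(\Delta^{-1}O_j)$, solve Problem 1 on the algebra (2). In particular, Algorithm 1 returns a solution of Hilbert dimension at most $b$ and dimension at most $b^2$.

*Proof.* Since $T_k$ commutes with $\mathbb E$, it preserves $\mathscr B$, and hence $\mathscr S_1$. The map $\Delta$ is a bijection of $\mathscr S_1$ that commutes with every $T_k$.

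Let $X$ be a matrix over $\mathscr S_1$ with $\iota(X)\ge0$. Then $X$ is Hermitian, and (3) gives $x\ge0$. We must show that $\iota(T_kX)\ge0$ and $\Delta(X)\ge0$. By adding a small multiple of $\mathbb 1$ and passing to the limit, we may assume $x>0$. Put $Y=X^\circ x^{-1}X^\circ$, so that $\mathbb E(Y)\le x$ by Lemma 1.

Apply $T_k$ to the positive matrix $\begin{pmatrix}Y&X^\circ\\X^\circ&x\end{pmatrix}$. A Schur complement gives, for $\epsilon>0$,
$$T_k(X^\circ)\,(T_k(x)+\epsilon\mathbb 1)^{-1}\,T_k(X^\circ)\le T_k(Y).$$
Moreover $\mathbb ET_k(Y)=T_k\mathbb E(Y)\le T_k(x)$, while $T_k(x)=\mathbb E(T_kX)$ and $T_k(X^\circ)=(T_kX)^\circ$. Lemma 1 therefore gives $\iota(T_kX+\epsilon\mathbb 1)\ge0$. Letting $\epsilon\to0$ shows that $\check T_k$ is CP.

Next, Lemma 2 with $\zeta=x^{-1/2}X^\circ$ gives $Y\le\kappa^2\mathbb E(Y)\le\kappa^2x$. Hence $\|x^{-1/2}X^\circ x^{-1/2}\|\le\kappa$, which implies $x+\kappa^{-1}X^\circ\ge0$. So $\Psi$ is CP.

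Extensions exist by (F1). Since $\iota(\mathbb 1)=\mathbb 1$, they satisfy $\Psi(\mathbb 1)=\mathbb 1$ and $\sum_k\check T_k(\mathbb 1)=\mathbb 1$, and $\check O_0=\mathbb 1$. Finally,
$$\Psi\check T_w(\check O_j)=\Delta T_w\Delta^{-1}(O_j)=T_w(O_j).$$
The size bounds follow from (2). ∎

*Remark 2.* The choice $\mathscr B=\mathscr E=\mathscr A$ gives $\check{\mathscr A}\simeq\mathscr A$ and recovers [1, Prop. 3]. One should keep that model whenever it is the smaller one. In the new model, the components $O_j^\circ$ are amplified by $\kappa$, which increases sampling noise. Outcome probabilities are not rescaled.

### C. Lower bounds on the reduced dimension

In this subsection and the next, $\mathscr B$ and $b$ are those of Definition 2. We consider *perfect* measurements, for which $T_k=V_k^\dagger\cdot V_k$, and we write $T_w=V_w^\dagger\cdot V_w$.

**Assumptions.** We use one of the following.

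**(A1)** The $V_k$ are invertible, and $\sum_kV_k\rho_*V_k^\dagger=\rho_*$ for some state $\rho_*>0$. The measurement is *reversible*: the closure $G$ of the semigroup $\{|\det V_w|^{-2/n}T_w\}$ is a group.

**(A2)** $V_0=\sqrt p\,U$ and $V_j=\sqrt{1-p}\,U\Pi_j$ for $j=1,\dots,r$. Here $U$ is unitary, $\{\Pi_j\}$ is a projective measurement, and $0<p<1$ is the probability of skipping it.

Reversibility says that later outcomes can undo any given outcome to arbitrary accuracy. Assumption (A1) holds for every $U$ and $\{\Pi_j\}$ if the projections in (A2) are replaced by the unsharp operators
$$M_j=\mu\Pi_j+\nu(\mathbb 1-\Pi_j),\qquad\mu>\nu>0,\quad\mu^2+(r-1)\nu^2=1.\tag{5}$$
Indeed, $\mathbb 1/n$ is then stationary, $U^{-1}$ is a limit of positive powers of $U$, and $M_1\cdots M_r$ is a scalar. So $G$ contains the inverses of its generators. It is a group because inversion is continuous on maps of determinant one.

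**Lemma 3.** Under (A1) or (A2), $\mathscr B=\operatorname{alg}\{V_w^\dagger V_w\}$. Under (A2), this algebra is generated by the projections $U^{-t}\Pi_jU^t$, $t\ge0$.

*Proof.* The algebra $\mathscr B_0=\operatorname{alg}\{T_w(\mathbb 1)\}$ lies in $\mathscr B$. It suffices to show that it is invariant under $V^\dagger\cdot V$ and $V\cdot V^\dagger$ for each $V=V_k$.

Under (A1), the identity
$$V^\dagger XYV=(V^\dagger XV)(V^\dagger V)^{-1}(V^\dagger YV)$$
gives $V^\dagger\mathscr B_0V\subseteq\mathscr B_0$, with equality by dimension. Hence, for $X\in\mathscr B_0$, we have $VXV^\dagger=(V^\dagger)^{-1}(V^\dagger V)X(V^\dagger V)V^{-1}\in\mathscr B_0$.

Under (A2), $T_0^tT_j(\mathbb 1)=p^t(1-p)U^{-t}\Pi_jU^t$. These elements generate a subalgebra of $\mathscr B_0$ that is normalized by $U$ and contains each $\Pi_j$. It has both invariances, so it also contains $\mathscr B_0$. ∎

**Theorem 2.** Under (A1), every solution of Problem 1 has dimension at least $b$. Consequently,
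$$b\le D_*\le b^2,$$
and the model of Algorithm 1 has dimension at most $D_*^2$ and Hilbert dimension at most $n_*^2$. If all $O_j$ lie in $\mathscr B$, for instance if only the outcome statistics are required, then $D_*=\dim\mathscr A$.

Under (A2), the same statements hold among the solutions with $\check T_0(\mathbb 1)=p\mathbb 1$, that is, those in which skipping remains state-independent.

A competing model need not be perfect or reversible. We first show that it can be made so if its normalization is relaxed.

A *lift* is a triple $(\mathscr D,\{L_k\},\Psi)$, where the $L_k$ are CP maps on an algebra $\mathscr D$ and $\Psi:\mathscr D\to\mathfrak B(\mathcal H)$ is unital CP. We require that
$$\mathscr K=\{X\in\mathscr D:\ \Psi L_w(X)=T_w\Psi(X)\text{ for all }w\}$$
contains $\mathbb 1$, and that $\Psi(\mathscr K)$ contains every $O_j$. The space $\mathscr K$ is $L_k$-invariant, so $\Psi(\mathscr K)\supseteq\mathscr S$. Every solution of Problem 1 is a lift.

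**Lemma 4.** Under (A1), a lift of least dimension has the following properties.

1. If $X\ge0$ and $\Psi L_w(X)=0$ for all $w$, then $X=0$.
2. For each $g\in G$, there is exactly one CP map $\hat g$ on $\mathscr D$ with $\hat g\mathscr K\subseteq\mathscr K$ and $\Psi\hat g=g\Psi$ on $\mathscr K$. The assignment $g\mapsto\hat g$ is a continuous group homomorphism.

*Proof.* 1) Let $Q\in\mathscr D$ be the join of the supports of the functionals $\operatorname{tr}\circ\,\Psi L_w$. The positive elements annihilated by all of them are those with $QXQ=0$. This set contains $\mathbb 1-Q$ and is $L_k$-invariant. So the CP maps $\Psi$ and $QL_k(\cdot)Q$ vanish at $\mathbb 1-Q$. By their Kraus forms, they are unchanged when $X$ is replaced by $QXQ$. They therefore define a lift on $Q\mathscr DQ$, and minimality gives $Q=\mathbb 1$.

2) Let $\Gamma_g$ be the set of CP maps with the two stated properties. It is closed and convex, and $\Gamma_g\Gamma_{g'}\subseteq\Gamma_{gg'}$. By part 1, some finite sum $\omega=\sum_w\operatorname{tr}\circ\,\Psi L_w$ is faithful. For $L\in\Gamma_g$ we have $\omega(L(\mathbb 1))=\sum_w\operatorname{tr}T_wg(\mathbb 1)$. Hence, for a constant $C$,
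$$\|L\|=\|L(\mathbb 1)\|\le C\|g\|.\tag{6}$$
If $g$ is a multiple of $T_w$, the same multiple of $L_w$ lies in $\Gamma_g$. By (6) and compactness, every $\Gamma_g$ is nonempty.

Let $L\in\Gamma_{\rm id}$. It is power-bounded by (6), and $L_\infty\in\Gamma_{\rm id}$. Put $h=L_\infty(\mathbb 1)$. The range of $L_\infty$ lies in the corner of $\mathscr D$ given by the support of $h$. On this corner,
$$X\mapsto h^{-1/2}L_\infty(h^{1/2}Xh^{1/2})h^{-1/2}$$
is a unital CP idempotent. By (F2), there are an algebra $\mathscr D_1$ of dimension $\operatorname{rank}L_\infty$ and CP maps $R:\mathscr D\to\mathscr D_1$, $J:\mathscr D_1\to\mathscr D$ with $JR=L_\infty$ and $R(\mathbb 1)=\mathbb 1$.

For $X\in\mathscr K$, we have $\Psi L_\infty(X)=\Psi(X)$ and
$$\Psi L_\infty L_{k_0}L_\infty\cdots L_{k_t}L_\infty(X)=T_w\Psi(X).$$
So $(\mathscr D_1,\{RL_kJ\},\Psi J)$ is a lift. Minimality gives $L_\infty={\rm id}$, and then $L=LL_\infty=L_\infty={\rm id}$.

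Thus $\Gamma_{\rm id}=\{{\rm id}\}$. Any element of $\Gamma_g$ is then the inverse of any element of $\Gamma_{g^{-1}}$. This proves uniqueness and the homomorphism property. The graph of $g\mapsto\hat g$ is closed, so (6) gives continuity. ∎

*Proof of Theorem 2.* Assume (A1), and take a lift of least dimension. We show that $\mathscr B\,\Psi(\mathscr D)\subseteq\Psi(\mathscr D)$. Since $\Psi(\mathscr D)$ is $\dagger$-closed and contains $\mathscr S$, it then contains $\mathscr E$, and so $\dim\mathscr D\ge b$.

*Step 1: the lift has one Kraus operator per outcome.* Represent $\mathscr D$ without multiplicity on $\mathcal H'=\bigoplus_i\mathbb C^{d_i}$. By Lemma 4, $L_k$ has a CP inverse. In particular it is onto, so $L_k(\mathbb 1)$ is invertible. By (F2), $L_k(\mathbb 1)^{-1/2}L_k(\cdot)L_k(\mathbb 1)^{-1/2}$ is a $*$-automorphism. Hence
$$L_k(X)=B_k^\dagger XB_k,\tag{7}$$
where $B_k$ is invertible and permutes the summands of $\mathcal H'$.

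*Step 2: an intertwiner.* Write $\Psi(X)=\sum_aW_a^\dagger XW_a$, where each $W_a:\mathcal H\to\mathcal H'$ has range in one summand. Let $(B,V)$ be any product of the pairs $(B_k,V_k)$ and their inverses. Lemma 4, applied to $\mathbb 1\in\mathscr K$, gives $\Psi(B^\dagger B)=V^\dagger V$. Equivalently,
$$\sum_a(BW_aV^{-1})^\dagger(BW_aV^{-1})=\mathbb 1.$$
So the $W_a$ have bounded orbits under the group generated by the maps $u_k(W)=B_kWV_k^{-1}$. This group is bounded on the span $\mathcal W$ of those orbits. Averaging over its compact closure gives an inner product on $\mathcal W$ for which each $u_k$ is unitary.

Define $\tilde V_k=V_k\otimes u_k$, and define $F:\mathcal H\otimes\mathcal W\to\mathcal H'$ by $F(\psi\otimes W)=W\psi$. Then
$$F\tilde V_k=B_kF.\tag{8}$$
The range of $F$ is spanned by vectors lying in single summands, so its projection $Q$ belongs to $\mathscr D$. This range is $B_k$-invariant and contains the range of each $W_a$. Hence $\Psi L_w(\mathbb 1-Q)=0$ for all $w$, and $F$ is onto by Lemma 4.

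*Step 3: the module property.* The map $\Lambda=\sum_k\tilde V_k^\dagger\cdot\tilde V_k$ is unital, and its dual fixes $\rho_*\otimes\mathbb 1$. So (F4) applies. By (8), $\ker F$ is invariant under every $\tilde V_k$. The projection $P$ onto $(\ker F)^\perp$ is therefore fixed by $\Lambda$.

By (7) and (8), $\Lambda$ preserves $F^\dagger\mathscr DF$. Thus $\Lambda_\infty(F^\dagger F)=F^\dagger hF$ for some $h\in\mathscr D$. Since $F^\dagger F\ge cP$ for some $c>0$, also $F^\dagger hF\ge cP$. As $F$ is onto, $h$ is invertible.

By (F4), $F^\dagger hF$ commutes with every $\tilde V_k$. Therefore
$$(V_w^\dagger V_w\otimes\mathbb 1)F^\dagger hF=\tilde V_w^\dagger F^\dagger hF\tilde V_w=F^\dagger L_w(h)F.$$
Cancelling the surjection $hF$ on the right gives
$$(V_w^\dagger V_w\otimes\mathbb 1)F^\dagger=F^\dagger\theta_w,\qquad\theta_w=L_w(h)h^{-1}\in\mathscr D.$$
Taking the partial inner product with $W_a\in\mathcal W$ yields $V_w^\dagger V_wW_a^\dagger=W_a^\dagger\theta_w$. Hence $V_w^\dagger V_w\Psi(X)=\Psi(\theta_wX)$ for all $X\in\mathscr D$. By Lemma 3, this is the required property.

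*The case (A2).* Take a solution with $\check T_0(\mathbb 1)=p\mathbb 1$. The element $X=\check T_0^t\check T_j(\mathbb 1)/(p^t(1-p))$ satisfies $0\le X\le\mathbb 1$, and $\Psi(X)=U^{-t}\Pi_jU^t$ is a projection. Thus
$$\Psi(X)^2\le\Psi(X^2)\le\Psi(X)=\Psi(X)^2.$$
By (F3) and Lemma 3, the range of $\Psi$ is again a $\mathscr B$-module. The model of Algorithm 1 satisfies the constraint, by (4).

The remaining claims follow from Theorem 1 and $D_*\le n_*^2$. If all $O_j\in\mathscr B$, then $\mathscr B=\mathscr E=\mathscr A$, so that model has dimension $b$. ∎

### D. Tightness and hardness

Theorem 2 gives cases with $D_*=b$. To attain the other bound, we use the Majorana operators on $N$ qubits:
$$c_{2j-1}=\sigma_z^{(1)}\cdots\sigma_z^{(j-1)}\sigma_x^{(j)},\qquad c_{2j}=\sigma_z^{(1)}\cdots\sigma_z^{(j-1)}\sigma_y^{(j)}.$$
They are anticommuting Hermitian unitaries, and their ordered products form an orthogonal basis of $\mathfrak B(\mathcal H)$.

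**Proposition 1.** For each $N\ge5$, there is a CE satisfying (A1) with $b=2N+1$, $D_*=b^2$ and $\dim\mathscr A=4^N$.

*Proof.* Take $V_k=(2N-1)^{-1/2}e^{c_kc_{k+1}/2}$ for $1\le k<2N$, with observables $\mathbb 1$ and $c_1$. Up to a scalar, $T_k$ rotates the plane of $c_k,c_{k+1}$ by one radian and fixes the other $c_a$. So $G\simeq SO(2N)$, $\mathscr B=\mathbb C\mathbb 1$ and $\mathscr E=\mathscr S=\operatorname{span}\{\mathbb 1,c_a\}$.

In a lift of least dimension, $h=\int_G\hat g(\mathbb 1)\,dg$ is invertible and fixed by every $\hat g$. By (F2), the maps $h^{-1/2}\hat g(h^{1/2}\cdot h^{1/2})h^{-1/2}$ form a continuous group of $*$-automorphisms. As $G$ is connected, they preserve each block $\mathbb C^{d\times d}$. On that block they arise from a representation of $\mathfrak{so}(2N)$ on $\mathbb C^d$.

Suppose $\dim\mathscr D<b^2$. Then every block has $d\le2N$. For $N\ge5$, such a representation is trivial or is the defining one. In both cases $g=-I\in SO(2N)$ acts trivially on the block, so $\hat g={\rm id}$. Then $g$ fixes $\Psi(\mathscr K)$, which contains $c_1$. This contradicts $g(c_1)=-c_1$. ∎

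**Proposition 2.** Deciding whether $D_*\le K$ is NP-hard, already for one outcome, a diagonal unitary evolution, and data in $\mathbb Q(i)$.

*Proof.* It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [17]. Take such a graph, with $n$ vertices, none isolated, and $e$ edges.

Let $\pi_1,\dots,\pi_n$ be Gaussian primes over the first $n$ primes congruent to $1$ modulo $4$. The numbers $z_v=\pi_v/\bar\pi_v$ are multiplicatively independent and computable in polynomial time. Take $U=\operatorname{diag}(z_v)$. As observables, take $\mathbb 1$ and the real and imaginary parts of $|u\rangle\langle v|$ for each edge $uv$. This CE satisfies (A1). We claim that $D_*\le3e$ exactly when a triangle partition exists.

Given a partition, let $t_v$ count the triangles through $v$. For each triangle $\tau$, use a block $\mathbb C^{3\times3}$ evolving under the restriction of $U$. Let $\Phi$ have the Kraus operator $\sum_{v\in\tau}t_v^{-1/2}|v\rangle\langle v|$ into that block. Then $\Psi$ intertwines the evolutions, and its range contains all the observables. This solution has dimension $3e$.

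Conversely, take a lift of least dimension, with map $L$. By (7), some power $L^s$ acts on each block $\mathbb C^{d_i\times d_i}$ as a congruence by a matrix. Since $G$ is compact, the positive and negative powers of $L$ are bounded, so that matrix has unimodular eigenvalues. The eigenvalues of $L^s$ on the block are their ratios. They generate a multiplicative group of rank at most $d_i-1$.

For each edge $uv$, the number $(z_v/z_u)^s$ is an eigenvalue of $T^s$ on $\Psi(\mathscr K)$, hence of $L^s$ on some block. Assign the edge to one such block, and let $E_i$ be the set of edges assigned to block $i$. By independence, a spanning forest of $E_i$ has at most $d_i-1$ edges.

Gluing the components of $E_i$ at one vertex gives a tripartite graph on at most $d_i$ vertices. Hence $3|E_i|\le d_i^2$, with equality only if the glued graph is $K_{t,t,t}$. That graph has no cut vertex, so it is then $E_i$ itself. It splits into the triangles $(a,a',a+a')$, with $a,a'\in\mathbb Z_t$. If $D_*\le3e$, equality holds in every block, and a partition exists. ∎

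## V. Applications

Both examples use $U=e^{-iH}$, with
$$H=\delta\sum_{j=1}^{N-1}\sigma_x^{(j)}\sigma_x^{(j+1)}+\lambda\sum_{j=1}^{\ell}\sigma_z^{(j)},\qquad\delta\lambda\ne0,\quad|\delta|+|\lambda|<\pi/2.$$
We take $N\ge4$ and a skip probability $0<p<1$.

Note that $\sigma_z^{(j)}=-ic_{2j-1}c_{2j}$ and $\sigma_x^{(j)}\sigma_x^{(j+1)}=-ic_{2j}c_{2j+1}$. On the span of the Majorana operators connected to $c_1$ by these terms, $i[H,\cdot]$ is tridiagonal with nonzero off-diagonal entries. Its norm there is below $\pi$, so it is a polynomial in its exponential. Hence the operators $U^{-t}c_1U^t$ span all these Majorana operators.

### A. Measured Ising chain in a transverse field

As in [1], we measure $\sigma_z^{(N)}$ and reproduce the state of the first spin. The measurement may be projective or of the form (5). We add a field with $\ell=N-2$, and put $m=2N-3$.

**Projection methods.** The space $\mathscr S$ contains $c_1,\dots,c_m$. Consider any solution with maps $\mathcal R\mathcal M_k\mathcal J$, observables $\mathcal J^\dagger(O_j)$ and $\Phi=\mathcal R$, where $\mathcal R$ and $\mathcal J$ are CPTP. This covers the algorithm of [1] and its iterates. By (1) and induction on the length of $w$, the map $(\mathcal J\mathcal R)^\dagger$ fixes $\mathscr S$. By (F3), it fixes all products of $c_1,\dots,c_m$. Such a solution has dimension at least $2^{2N-3}$.

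**Bimodule reduction.** Take
$$\mathscr B=\operatorname{alg}\{\sigma_z^{(N)},\sigma_x^{(N-1)}\sigma_x^{(N)}\}\simeq\mathbb C^{2\times2},\qquad\mathscr E=\operatorname{span}\mathscr B\{\mathbb 1,c_a,c_ac_{a'}:a,a'\le m\},$$
with the orthogonal expectation $\mathbb E$. The operators $c_1,\dots,c_m$ commute with $\mathscr B$. Every $V_k$ lies in $e^{-iH_1}\mathscr B$, where $H_1=H-\delta\sigma_x^{(N-1)}\sigma_x^{(N)}$ is quadratic in them. So the triple is admissible.

The $m(m+1)/2$ nonconstant ordered monomials satisfy $\mathbb E(f_i^\dagger f_{i'})=\delta_{ii'}\mathbb 1$, and serve as the family in Lemma 2. Theorem 1 gives Hilbert dimension
$$2+m(m+1)=4N^2-10N+8,\qquad\text{with }\kappa<\sqrt2\,N.$$
For $N=50$ this is 14 qubits, whereas projection methods need at least 49.

The same upper bound holds if any random-Pauli channel acts at each step, because $\mathscr B$ and $\mathscr E$ are spanned by Pauli strings.

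### B. Unsharp and projective measurement of a boundary spin

Now take $\ell=N$, measure $\sigma_x^{(1)}=c_1$, and ask only for the outcome statistics. For both types of measurement, $\mathscr S=\operatorname{span}\{\mathbb 1,c_1,\dots,c_{2N}\}$ and $\mathscr B=\mathscr A=\mathfrak B(\mathcal H)$.

**Unsharp case.** For every measurement (5), Theorem 2 gives $D_*=4^N$. Problem 1 admits no reduction at all, although the minimal linear model has dimension $2N+1$.

**Projective case.** Here $\Pi_\pm c_a\Pi_\pm=0$ for $a\ne1$, so the following result applies. Its construction is a moment matrix in the sense of [18].

**Proposition 3.** Assume (A2), $\mathscr S=\operatorname{span}\{U^{-t}\Pi_jU^t\}$, and $\Pi_j\mathscr S\Pi_j=\mathbb C\Pi_j$ for all $j$. Then Problem 1, without the constraint on $\check T_0$, has a solution of Hilbert dimension $q$.

*Proof.* Give $\mathscr S$ the Hilbert–Schmidt inner product, so that $\hat U\xi=U^\dagger\xi U$ is unitary on it. Define CP maps on $\mathfrak B(\mathscr S)$ by
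$$\Xi(|\xi\rangle\langle\eta|)=\xi\eta^\dagger,\qquad L_0(Z)=p\,\hat UZ\hat U^\dagger,\qquad L_j(Z)=\frac{\operatorname{tr}T_j\Xi(Z)}{\operatorname{tr}\Pi_j}\,|\Pi_j\rangle\langle\Pi_j|.$$
By hypothesis, $\Xi L_k(Z)=T_k\Xi(Z)$ whenever $\Xi(Z)\in\mathscr S$. The operator
$$h=(1-p)\sum_{t\ge0}\sum_jp^t\,\hat U^t|\Pi_j\rangle\langle\Pi_j|\hat U^{-t}$$
is positive definite, with $\Xi(h)=\mathbb 1$ and $\sum_kL_k(h)=h$.

Put $C(Z)=h^{1/2}Zh^{1/2}$, $\check T_k=C^{-1}L_kC$ and $\Psi=\Xi C$. These maps are CP and correctly normalized. They satisfy (1) with $\check O_0=\mathbb 1$ and, for $j\ne0$, $\check O_j=\frac12C^{-1}(|O_j\rangle\langle\mathbb 1|+|\mathbb 1\rangle\langle O_j|)$. ∎

The least Hilbert dimension of this chain is therefore $2^N$ for every unsharp measurement (5), and at most $2N+1$ for the projective one. The algorithm of [1] returns $2^N$ in both cases. The example also shows that the constraint on $\check T_0$ in the (A2) part of Theorem 2 cannot be dropped.

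## VI. Conclusions

An exact quantum model of a conditional evolution can always be built from its output bimodule, and it can be exponentially smaller than any model obtained by CPTP projection. For perfect, reversible measurements with a faithful stationary state, the bimodule determines the least dimension of a model initialized by a channel, up to squaring.

We have not proved a comparable lower bound for general noisy instruments, or for initializations that are positive but not CP. The gate cost of $\Phi$ and the extension to continuous time also remain open.

## References

[1] T. Grigoletto and F. Ticozzi, "Exact model reduction for discrete-time conditional quantum dynamics," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[2] T. Grigoletto and F. Ticozzi, "Model reduction for quantum systems: Discrete-time quantum walks and open Markov dynamics," arXiv:2307.06319.

[3] T. Grigoletto, Y. Tao, F. Ticozzi, and L. Viola, "Exact model reduction for continuous-time open quantum dynamics," *Quantum*, vol. 9, 1814, 2025.

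[4] T. Grigoletto, C. Pellegrini, and F. Ticozzi, "Quantum model reduction for continuous-time quantum filters," *Ann. Henri Poincaré*, 2025.

[5] T. Grigoletto, L. Viola, and F. Ticozzi, "Model reduction for controlled quantum Markov dynamics," arXiv:2510.25546.

[6] A. Bluhm, L. Rauber, and M. M. Wolf, "Quantum compression relative to a set of measurements," arXiv:1708.04898.

[7] A. Monràs and A. Winter, "Quantum learning of classical stochastic processes: The completely positive realization problem," *J. Math. Phys.*, vol. 57, 2016.

[8] M. Fanizza, J. Lumbreras, and A. Winter, "Quantum theory in finite dimension cannot explain every general process with finite memory," arXiv:2209.11225.

[9] P. M. Riechers and T. J. Elliott, "Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes," arXiv:2509.03004.

[10] R. Jozsa, B. Kraus, A. Miyake, and J. Watrous, "Matchgate and space-bounded quantum computations are equivalent," *Proc. R. Soc. A*, vol. 466, 2010.

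[11] R. D. Somma, R. King, R. Kothari, T. O'Brien, and R. Babbush, "Shadow Hamiltonian simulation," arXiv:2407.21775.

[12] V. F. R. Jones, "Index for subfactors," *Invent. Math.*, vol. 72, 1983.

[13] M. Pimsner and S. Popa, "Entropy and index for subfactors," *Ann. Sci. École Norm. Sup.*, vol. 19, 1986.

[14] V. Paulsen, *Completely Bounded Maps and Operator Algebras*. Cambridge Univ. Press, 2002.

[15] M. Hamana, "Injective envelopes of operator systems," *Publ. RIMS*, vol. 15, 1979.

[16] M. M. Wolf, *Quantum Channels and Operations: Guided Tour*, lecture notes, 2012.

[17] C. J. Colbourn, "The complexity of completing partial Latin squares," *Discrete Appl. Math.*, vol. 8, 1984.

[18] M. Navascués, S. Pironio, and A. Acín, "A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations," *New J. Phys.*, vol. 10, 2008.
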